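\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Top}{\mathrm{Top}}

\title{Lossless Lifting of Index Rules for\\ Scheduling with Testing on Multiple Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how competitive guarantees for scheduling with testing pass from one machine to several. Jobs are unweighted and available at time $0$. Most algorithms in this area are index rules, in which the priority of an operation depends only on what is known about its own job. Their known guarantees for the sum of completion times deteriorate as the number $m$ of machines grows.

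We prove that no such deterioration occurs. On any class of jobs from which instances can be formed with repetition, every deterministic index rule has exactly the same competitive ratio on $m$ identical machines as on one. For obligatory tests, parallel 1-SORT therefore has ratio exactly $\varphi\approx1.618$, whereas the previous bound tends to $2$. For optional tests, the bound valid for all $m$ drops from $2.7763$ to $2.3166$, and from $2.7361$ to $2$ when tests are uniform.

With obligatory tests, a deterministic index rule of single-machine ratio $\rho$ is moreover $\max\{\rho,2-1/m\}$-competitive for all monotone symmetric norms of the completion times at once. In this sense parallel 1-SORT is an optimal deterministic algorithm for $m\ge3$. Randomized index rules for obligatory tests lift with ratio $\max\{\rho,5/4\}$. Finally, if preemption is allowed, the ratio $\varphi$ of 1-SORT and every deterministic pairwise-delay guarantee for an index rule carry over to machines of arbitrary speeds.
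\end{abstract}

\section{Introduction}

Scheduling with testing describes situations in which machine time can be spent to learn how long a job will take. In the obligatory-test model of Dogeas, Erlebach and Liang~\cite{DEL}, a job cannot be processed until its test has revealed its processing time. In the optional-test model of D\"urr, Erlebach, Megow and Mei{\ss}ner~\cite{DEMM}, the job may instead be run untested for a known, possibly longer, time. For the sum of completion times, most algorithms proposed for either model are \emph{index rules}. Such a rule looks at each job separately, chooses its next operation, and gives that operation an index. The machine always starts an available operation of smallest index. A typical example is 1-SORT, in which the index of an operation is its length.

An index rule runs unchanged on $m$ identical machines, but its guarantee has so far been transferred only with a loss. Liang and Liang~\cite{LL} proved that a ratio $\rho$ for single-machine 1-SORT yields the ratio $2(m+\rho-1)/(m+1)$ for its parallel version. This bound tends to $2$ whatever the value of $\rho$, and preemptive round robin achieves $2$ without using the test results~\cite{MPT}. With optional tests, the single-machine ratio $2.3166$ becomes $2.7763$ on many machines~\cite{KLLWZ,BS}. A question motivating~\cite{LL} is whether parallel machines fundamentally change the tradeoff between testing and processing.

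We answer this question for all deterministic index rules: \emph{the competitive ratio on $m$ identical machines equals the competitive ratio on one machine} (Theorem~\ref{thm:main}). The theorem does not use the proof of the single-machine guarantee. It also does not depend on the information model. Tests may be obligatory or optional, a job may have any finite number of operations, and their lengths need not be known when they start. We assume only that jobs are unweighted and available at time $0$, and that every finite list of admissible jobs, with repetitions, is an instance. Table~\ref{tab:results} shows the consequences for the standard models.

The method gives three further results. The first concerns other objectives. With obligatory tests, a deterministic index rule that is $\rho$-competitive for the sum of completion times on one machine is $\max\{\rho,2-1/m\}$-competitive on $m$ identical machines for every monotone symmetric norm of the completion times (Theorem~\ref{thm:norms}). No deterministic algorithm beats $2-1/m$ for all norms, so parallel 1-SORT is optimal in this sense for $m\ge3$. The second result is that randomized index rules for obligatory tests lift with ratio $\max\{\rho,5/4\}$ (Theorem~\ref{thm:random}). The third concerns machines of arbitrary speeds, with preemption allowed. There we prove lossless lifting for deterministic rules whose indices are proportional to operation lengths, and for deterministic guarantees that hold for each pair of jobs separately (Theorem~\ref{thm:related}). For other deterministic index rules on such machines we obtain only the bound $2\rho$.

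\begin{table}[htbp]
\centering
\small
\renewcommand{\arraystretch}{1.18}
\begin{tabular}{l|c|c|c}
\toprule
\textbf{Setting} & \textbf{One machine} & \textbf{Identical machines} & \textbf{Related machines}\\
\midrule
Obligatory, arbitrary tests & $\varphi$~\cite{Buld} & $2$~\cite{LL} $\rightarrow\varphi$ & $\varphi$\\
Obligatory, uniform tests & $1.585$~\cite{DEL} & $2$~\cite{LL} $\rightarrow1.585$ & $\varphi$\\
\quad randomized & $1.359$~\cite{Buld} & $2$~\cite{LL} $\rightarrow1.359$ & $\varphi$\\
Optional, arbitrary tests & $2.3166$~\cite{LLWZ} & $2.7763$~\cite{KLLWZ} $\rightarrow2.3166$ & $2.3166$\\
Optional, uniform tests & $2$~\cite{DEMM} & $2.7361$~\cite{KLLWZ} $\rightarrow2$ & $2.3166$\\
\bottomrule
\end{tabular}
\caption{Upper bounds achieved by index rules for the sum of completion times, where $\varphi=(1+\sqrt5)/2$. The multiple-machine entries hold for every $m$. Values after an arrow and values in the last column are proved here. The last column allows preemption.}
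\label{tab:results}
\end{table}

\subparagraph{Related Work.}
For obligatory tests on one machine, Dogeas et al.~\cite{DEL} showed that 1-SORT is $1.861$-competitive and that a fixed-threshold rule is $1.585$-competitive for uniform tests. Buld~\cite{Buld} determined the ratio of 1-SORT to be exactly $\varphi$. He also showed that testing in random order with a fixed threshold gives $1.359$ for uniform tests. Rozho\v{n}~\cite{Roz} found the optimal asymptotic ratios for uniform tests, about $1.57$ for deterministic and $4/3$ for randomized algorithms. His algorithms adjust their thresholds to the outcomes of other jobs. They are not index rules, and our theorems do not apply to them. For optional tests on one machine, the bounds $2$ and $2.3166$ come from~\cite{DEMM} and~\cite{LLWZ}.

Identical machines were considered in~\cite{GCH,KLLWZ,BS} for optional tests and in~\cite{LL} for obligatory tests. The last paper also proves a deterministic lower bound of $3/2$. We take two ideas from it. One is to compare the parallel schedule with the single-machine order of operations. Our Lemma~\ref{lem:levels} extends its batch-equivalence lemma, and a related argument appears in~\cite{KLLWZ}. The other is to work with completion thresholds, which serve there for lower bounds and here for upper bounds.

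The formula for the offline optimum on related machines is due to Gonzalez~\cite{Gon}, and the second half of Lemma~\ref{lem:threshold} is its standard proof. Without tests, ratio $2$ is known for unweighted non-clairvoyant scheduling on related machines~\cite{JLM}. Pairwise delays are a standard tool~\cite{MPT,DEL,LLWZ}. The layer decomposition in Section~\ref{sec:proportional} plays the role of the instance reductions in~\cite{DEMM,Buld}. Simultaneous guarantees for many norms have been studied in load balancing~\cite{AERW}. Our restriction to unweighted jobs is necessary, since Smith's rule is optimal on one machine but has worst-case ratio $(1+\sqrt2)/2$ on many~\cite{KK}.

\subparagraph{Paper Organization.}
Section~\ref{sec:pre} defines index rules and their schedules, and Section~\ref{sec:overview} outlines the proofs. Section~\ref{sec:threshold} proves an inequality between completion thresholds that reduces parallel machines to one machine. Sections~\ref{sec:identical} and~\ref{sec:related} treat identical and related machines. Section~\ref{sec:con} lists open questions.

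\section{Preliminaries}\label{sec:pre}

\subparagraph{Problem Definition.}
Fix a class $\mathcal J$ of jobs. An instance is any finite list of jobs from $\mathcal J$, numbered $1,\dots,N$, in which the same job may occur several times. All jobs are available at time $0$. A job is completed by a finite chain of operations and never runs on two machines at once. Its \emph{size} $\sigma_j$ is the least amount of work with which a fully informed scheduler can complete it. We write $\sigma_{(1)}\ge\dots\ge\sigma_{(N)}$ for the sorted sizes. The two main examples are the following.
\begin{itemize}
\item With \emph{obligatory tests}, a test of known length $t_j$ reveals the length $p_j$ of the processing operation that follows it. Here $\sigma_j=t_j+p_j$.
\item With \emph{optional tests}, the job may alternatively be run untested for a known time $u_j\ge p_j$. Here $\sigma_j=\min\{u_j,t_j+p_j\}$.
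\end{itemize}
Tests are \emph{uniform} if $t_j=1$ for all $j$.

The machines have speeds $1=s_1\ge\dots\ge s_m>0$. We put $s_i=0$ for $i>m$ and $S=\sum_i s_i$. On \emph{identical machines} all speeds are $1$ and our algorithms never interrupt an operation, although different operations of a job may use different machines. On \emph{related machines} the speeds are arbitrary, and operations may be preempted and migrated.

\subparagraph{Competitive Ratio.}
Let $\ALG$ and $\OPT$ be the sums of the completion times $C_j$ in the algorithm's schedule and in an optimal offline schedule. The subscript $1$ refers to a single machine of speed $1$. An algorithm is $\rho$-competitive if $\ALG\le\rho\,\OPT$ on every instance. For a randomized algorithm we use $\mathbb E[\ALG]$, with the instance fixed in advance. All our upper bounds remain valid when the offline schedule may preempt.

\subparagraph{Index Rules.}
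A deterministic \emph{index rule} chooses the next operation of a job, and an index for it from a totally ordered set, using only the information revealed about that job. The chain of operations of a job, with their lengths $\ell(o)$ and their indices, therefore does not depend on the other jobs. The \emph{key} of an operation of job $j$ is the pair $(\text{index},j)$, and keys are compared lexicographically. The \emph{level} of an operation is the largest key among the operation and its predecessors. The \emph{final level} of a job is the level of its last operation, and the operations of that level form the job's \emph{last block}. Let $a_j$ be the total length of the operations of job $j$, and let $x_j$ be the total length of those outside its last block. With obligatory tests, $a_j=\sigma_j$.

On identical machines, an \emph{event} occurs at time $0$ and whenever operations complete. At each event, the rule fills the idle machines with the available operations of smallest key. An operation of length zero completes at once and causes a further event. For 1-SORT this is the parallel algorithm of~\cite{LL}, with ties broken by job number.

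\begin{lemma}\label{lem:levels}
On identical machines, if $n$ jobs are unfinished after an event, then the running jobs are the $\min\{m,n\}$ unfinished jobs whose current operations have the smallest levels.
\end{lemma}
\begin{proof}
We show by induction that the level of each waiting operation equals its key and exceeds the level of each running operation. This holds after the first event. At a later event, let $W$ be the set of operations that were waiting before it, and let $\lambda$ be the largest level of an operation that was running before it.

Every operation in $W$ has key greater than $\lambda$. Each newly available operation follows a completion that frees a machine. Hence a new operation is left waiting only if an operation of $W$ is preferred to it, and then its key also exceeds $\lambda$. Thus every operation left waiting has key greater than $\lambda$, and its level equals its key. A running operation either has level at most $\lambda$, or has just been started and has level equal to its key. In both cases its level is below the key of every operation left waiting.
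\end{proof}

On related machines we take this property as the definition. The unfinished jobs are sorted by the levels of their current operations, and the job in position $i$ is processed at speed $s_i$. By Lemma~\ref{lem:levels}, this description covers identical machines as well.

\subparagraph{The Single-Machine Schedule.}
On one machine, operations are executed in order of level. So the last block of a job is never interrupted, and the schedule of a sublist is obtained by deleting the other jobs. Let $D(j,k)$ be the work done on jobs $j$ and $k$ up to the first of their two completions. Then
\begin{equation}\label{eq:pairs}
\ALG_1=\sum_j a_j+\sum_{k<j}D(j,k),
\qquad
\OPT_1=\sum_j\sigma_j+\sum_{k<j}\min\{\sigma_j,\sigma_k\}.
\end{equation}
When the first of two copies of job $j$ completes, the second has executed exactly the operations outside its last block. Accordingly we write $D(j,j):=a_j+x_j$.

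For an operation $o$, let $n_o$ be the number of jobs whose final level is at least the level of $o$. This is the number of unfinished jobs while $o$ runs on one machine. For a function $f$ on the positive integers, define
\[
H_f:=\sum_o\ell(o)\,f(n_o),
\qquad
H^*_f:=\sum_{k=1}^N f(k)\,\sigma_{(k)}.
\]
For $f(k)=k$ these are $\ALG_1$ and $\OPT_1$. Summation by parts shows that $H^*_f\le H^*_g$ whenever every prefix sum of $f$ is at most the corresponding prefix sum of $g$. All such functions are extended by $0$ to integers $k\le0$.

\subparagraph{Completion Thresholds.}
As in~\cite{LL}, $T_X$ is the time of the $X$-th completion in a schedule, and we set $T_X=0$ for $X\le0$. We write $T^{(1)}_X$ for the thresholds of the rule on one machine. The number of jobs unfinished at time $t$ is $n(t)$.

\section{Overview of the Techniques}\label{sec:overview}

\subparagraph{Reduction to One Machine.}
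The list-scheduling analysis in~\cite{LL} bounds each completion time separately. It charges almost the whole length of a job to the job itself, while the lower bound on the optimum contains only about half of that length. This is the source of the limit $2$. We instead bound $m$ consecutive thresholds together. On identical machines,
\[
T_X+T_{X-1}+\dots+T_{X-m+1}\le T^{(1)}_X .
\]
Summing over $X=N,N-m,\dots$ gives $\ALG\le H_\alpha$ for $\alpha(k)=\lceil k/m\rceil$, and the optimum is exactly $H^*_\alpha$. The same holds on related machines with a different nondecreasing subadditive function $\alpha$. It remains to compare two single-machine schedules when a unit of time with $k$ unfinished jobs costs $\alpha(k)$.

\subparagraph{Identical Machines.}
We cut the jobs into groups of $m$ in two ways, once by completion order and once by size. K\H{o}nig's edge-colouring theorem gives $m$ sublists that are evenly spread over both groupings. Their single-machine optima add up to $\OPT$. Their costs under the rule add up to at least $H_\alpha-\sum_jx_j$. The missing term is recovered by applying the single-machine guarantee to instances with many copies of each job, which shows that the guarantee always has room for an extra $\sum_jx_j$. For other norms we use different sublists, namely the last $K$ jobs to complete.

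\subparagraph{Related Machines.}
With arbitrary speeds there are no groups of a fixed length to colour. For proportional rules we decompose the instance into layers in which all positive indices coincide. Within a layer, $\alpha$ can be replaced by a linear function. For pairwise guarantees we construct explicit nonnegative weights on pairs of jobs that respect both the completion order and the size order.

\section{A Threshold Inequality}\label{sec:threshold}

In this section the speeds are arbitrary. For a function $f$, write $(s*f)(n):=\sum_{i\ge1}s_i\,f(n-i+1)$. Define
\begin{equation}\label{eq:alpha}
\alpha(n):=1+\sum_{l=1}^m(s_l-s_{l+1})\,\alpha(n-l)\qquad(n\ge1).
\end{equation}
On identical machines this gives $\alpha(n)=\lceil n/m\rceil$.

\begin{theorem}\label{thm:reduction}
For every deterministic index rule and every instance, $\ALG\le H_\alpha$ and $\OPT=H^*_\alpha$.
\end{theorem}

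\begin{lemma}[Threshold inequality]\label{lem:threshold}
Let $1\le X\le N$. The schedule of a deterministic index rule satisfies
\[
\sum_{i\ge1}s_i\,T_{X-i+1}\le T^{(1)}_X .
\]
Every feasible schedule, preemptive or not, satisfies
\[
\sum_{i\ge1}s_i\,T_{X-i+1}\ge\sum_{k>N-X}\sigma_{(k)} .
\]
\end{lemma}
\begin{proof}
Put $K=N-X+1$. Then $T^{(1)}_X$ is the total length of the operations with $n_o\ge K$. At any time $t<T_{X-i+1}$ we have $n(t)\ge K+i-1$. Let $o$ be the current operation of the job in position $i$. Every job in position $i$ or later has final level at least the level of $o$, so $n_o\ge n(t)-i+1\ge K$. Hence position $i$ performs $s_iT_{X-i+1}$ units of work on such operations before time $T_{X-i+1}$. Summing over $i$ proves the first inequality.

For the second, consider the first $X$ jobs to complete. While $q$ of them are unfinished, they receive total speed at most $s_1+\dots+s_q$. Since $q\ge i$ holds exactly until time $T_{X-i+1}$, the work done on them is at most $\sum_is_iT_{X-i+1}$. This work is at least the sum of the $X$ smallest sizes.
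\end{proof}

\begin{corollary}\label{cor:f}
Let $f$ be nonnegative and nondecreasing. Then $\int_0^\infty(s*f)(n(t))\,dt$ is at most $H_f$ for the schedule of the rule, and at least $H^*_f$ for every schedule.
\end{corollary}
\begin{proof}
If $f$ is the indicator function of $k\ge K$, this is Lemma~\ref{lem:threshold} with $X=N-K+1$. On $\{1,\dots,N\}$, a general $f$ is a nonnegative combination of these indicator functions.
\end{proof}

\begin{lemma}\label{lem:alpha}
The function $\alpha$ is nondecreasing. For all integers $n,k\ge0$,
\[
(s*\alpha)(n)=n,\qquad \alpha(n+k)\le\alpha(n)+\alpha(k),\qquad \alpha(k)\le\frac{k+m-1}{S}.
\]
\end{lemma}
\begin{proof}
The coefficients $s_l-s_{l+1}$ in~\eqref{eq:alpha} are nonnegative and sum to $1$. Monotonicity follows by induction from $\alpha(1)=1>\alpha(0)$. Equation~\eqref{eq:alpha} says that $(s*\alpha)(n)-(s*\alpha)(n-1)=1$ for $n\ge1$, which gives the first claim.

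For the second claim we use induction on $k$, the case $k=0$ being trivial. For $k,l\ge1$ we have $\alpha(n+k-l)\le\alpha(n)+\alpha(k-l)$, by induction if $l\le k$ and by monotonicity otherwise. Substituting this into~\eqref{eq:alpha} gives $\alpha(n+k)\le\alpha(n)+\alpha(k)$. Finally, monotonicity gives $S\alpha(k)\le(s*\alpha)(k+m-1)=k+m-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
The sum of completion times equals $\int_0^\infty n(t)\,dt$. Corollary~\ref{cor:f} with $f=\alpha$ therefore gives $\ALG\le H_\alpha$ and $\OPT\ge H^*_\alpha$. An offline scheduler can treat job $j$ as a single operation of length and index $\sigma_j$. For that rule $H_\alpha=H^*_\alpha$, so $\OPT\le H^*_\alpha$.
\end{proof}

\section{Identical Machines}\label{sec:identical}

\subsection{The Lossless Lifting Theorem}

\begin{theorem}\label{thm:main}
Let $m\ge1$. A deterministic index rule is $\rho$-competitive for the sum of completion times on $m$ identical machines if and only if it is $\rho$-competitive on one machine.
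\end{theorem}

We first show that a single-machine guarantee can always be strengthened. For an instance $U$, let $U^q$ be obtained by replacing each job with $q$ consecutive copies. This preserves the tie-breaking between different jobs. Define
\[
Q(U):=\ALG_1(U)-\frac12\sum_{j\in U}(a_j-x_j),
\qquad
Q^*(U):=\OPT_1(U)-\frac12\sum_{j\in U}\sigma_j .
\]
By~\eqref{eq:pairs} and $D(j,j)=a_j+x_j$, for fixed $U$ and $q\to\infty$ we have
\begin{equation}\label{eq:copies}
\ALG_1(U^q)=q^2Q(U)+O(q),\qquad \OPT_1(U^q)=q^2Q^*(U)+O(q).
\end{equation}

\begin{lemma}[Replication]\label{lem:replication}
For a deterministic index rule, the following are equivalent.
\begin{enumerate}
\item[(i)] The rule is $\rho$-competitive on one machine.
\item[(ii)] $Q(U)\le\rho\,Q^*(U)$ for every instance $U$.
\item[(iii)] $\ALG_1(U)+\sum_{j\in U}x_j\le\rho\,\OPT_1(U)$ for every instance $U$.
\end{enumerate}
\end{lemma}
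\begin{proof}
By~\eqref{eq:copies}, (i) implies (ii). For a single job $j$, (ii) reads $(a_j+x_j)/2\le\rho\sigma_j/2$. Adding these inequalities for all $j\in U$ to the inequality for $U$ gives (iii). Clearly (iii) implies (i).
\end{proof}

\begin{lemma}[Balanced partition]\label{lem:partition}
Let $\alpha(k)=\lceil k/m\rceil$. Every instance can be partitioned into sublists $U_1,\dots,U_m$ such that
\[
\sum_{c=1}^m\OPT_1(U_c)=H^*_\alpha
\qquad\text{and}\qquad
H_\alpha\le\sum_{c=1}^m\ALG_1(U_c)+\sum_{j=1}^Nx_j .
\]
\end{lemma}
\begin{proof}
Arrange the jobs in reverse order of their completion on one machine, and cut this order into consecutive groups $G_1,G_2,\dots$ of $m$ jobs. Only the last group may be smaller. Form groups $G'_1,G'_2,\dots$ in the same way from the order of nonincreasing size. Take the bipartite multigraph on these groups in which each job is an edge between the two groups that contain it. Its maximum degree is at most $m$. By K\H{o}nig's theorem~\cite{Konig}, its edges can be coloured with $m$ colours so that edges with a common endpoint have different colours. Let $U_c$ consist of the jobs of colour $c$. Each $U_c$ has exactly one job in every full group of either kind, and at most one in each last group.

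A job in $G'_g$ is the $g$-th largest job of its colour, so its size has coefficient $g$ in the corresponding optimum. This proves the equality.

Now let $o$ be an operation of a job $j\in U_c$. While $o$ runs on one machine, the unfinished jobs are the first $n_o$ jobs in reverse completion order. Let $n'_o$ be the number of them in $U_c$. Then $n'_o$ is the coefficient of $\ell(o)$ in $\ALG_1(U_c)$. The unfinished jobs include $\lfloor n_o/m\rfloor$ full groups, so $n'_o\ge\alpha(n_o)-1$. If $o$ is in the last block of $j$, then $j$ is the next job to complete. It is thus the $n_o$-th job of the order and lies in $G_{\alpha(n_o)}$, so $n'_o=\alpha(n_o)$. Multiplying by $\ell(o)$ and summing over all operations proves the inequality.
\end{proof}

The converse direction holds for arbitrary speeds, and we use it again in Section~\ref{sec:related}.

\begin{lemma}\label{lem:converse}
If a deterministic index rule is $\rho$-competitive for some fixed speeds $s_1,\dots,s_m$, then it is $\rho$-competitive on one machine.
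\end{lemma}
\begin{proof}
While the last operation of job $j$ runs, at most $m-1$ other jobs have unfinished operations of smaller level. The work done by time $C_j$ is therefore at least the single-machine completion time of $j$ minus $(m-1)\max_ka_k$. This work is at most $SC_j$. Summing over the jobs of $U^q$ gives
\[
S\cdot\ALG(U^q)\ge\ALG_1(U^q)-O(q).
\]
Theorem~\ref{thm:reduction} and the last claim of Lemma~\ref{lem:alpha} give $S\cdot\OPT(U^q)\le\OPT_1(U^q)+O(q)$. By~\eqref{eq:copies} we obtain $Q(U)\le\rho\,Q^*(U)$, and Lemma~\ref{lem:replication} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the rule is $\rho$-competitive on one machine. By Theorem~\ref{thm:reduction}, Lemma~\ref{lem:partition} and Lemma~\ref{lem:replication}(iii),
\[
\ALG\le H_\alpha\le\sum_{c=1}^m\Bigl(\ALG_1(U_c)+\sum_{j\in U_c}x_j\Bigr)
\le\rho\sum_{c=1}^m\OPT_1(U_c)=\rho\,\OPT .
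\]
The other direction is Lemma~\ref{lem:converse}.
\end{proof}

\begin{corollary}\label{cor:rules}
The following hold on every number of identical machines.
\begin{enumerate}
\item For obligatory tests, 1-SORT has competitive ratio exactly $\varphi$.
\item For uniform obligatory tests, the threshold rule of~\cite{DEL} is $1.585$-competitive.
\item For optional tests, the rule PCP of~\cite{LLWZ} is $2.3166$-competitive.
\item For uniform optional tests, the rule Threshold of~\cite{DEMM} is $2$-competitive.
\end{enumerate}
\end{corollary}
\begin{proof}
These are the single-machine ratios proved in~\cite{Buld},~\cite{DEL},~\cite{LLWZ} and~\cite{DEMM}, respectively. It remains to observe that each algorithm is an index rule. For 1-SORT the index is the length. The second rule gives every test a fixed index, its threshold, and gives a processing operation the index $p_j$. The indices of PCP are listed in Section~\ref{sec:pairwise}. Threshold runs a job with $u_j<2$ untested with index $u_j$. It tests every other job with index $2$ and then processes it with index $p_j$.
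\end{proof}

\subsection{All Symmetric Norms}

A norm is \emph{symmetric} if it is invariant under permutations of the coordinates. It is \emph{monotone} if it is nondecreasing in the absolute value of each coordinate. Examples include all $\ell_p$ norms, and so the sum of completion times and the makespan.

\begin{theorem}\label{thm:norms}
Suppose that a deterministic index rule is $\rho$-competitive for the sum of completion times on one machine, and that $a_j\le\gamma\sigma_j$ for every job. On $m$ identical machines, its vector $C$ of completion times satisfies
\[
\|C\|\le\max\Bigl\{\rho,\ \Bigl(2-\frac1m\Bigr)\gamma\Bigr\}\,\|C'\|
\]
for every monotone symmetric norm and the completion times $C'$ of every feasible schedule. For obligatory tests one can take $\gamma=1$.
\end{theorem}

Let $\Top_K(C)=\int_0^\infty\min\{n(t),K\}\,dt$ be the sum of the $K$ largest completion times. If nonnegative vectors $y,z$ satisfy $\Top_K(y)\le\Top_K(z)$ for all $K$, then $\|y\|\le\|z\|$ for every monotone symmetric norm~\cite{MOA}. So it suffices to prove the theorem for the norms $\Top_K$. We begin with one machine.

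\begin{lemma}\label{lem:star}
Suppose that a deterministic index rule is $\rho$-competitive on one machine. If $f\ge0$ and $f(k)/(k-\frac12)$ is nonincreasing on $\{1,\dots,N\}$, then $H_f\le\rho H^*_f$.
\end{lemma}
\begin{proof}
Let $U$ consist of the last $K$ jobs to complete on one machine. Every operation with $n_o\le K$ belongs to a job of $U$ and has coefficient $n_o$ in $\ALG_1(U)$. The other operations of $U$ have coefficient $K\ge1$. Hence, by Lemma~\ref{lem:replication}(ii),
\[
\sum_{o:\,n_o\le K}\ell(o)\bigl(n_o-\tfrac12\bigr)\le\ALG_1(U)-\tfrac12\sum_{j\in U}a_j
\le Q(U)\le\rho\,Q^*(U)\le\rho\sum_{k\le K}\bigl(k-\tfrac12\bigr)\sigma_{(k)} .
\]
The last step holds because the $k$-th largest size in $U$ is at most $\sigma_{(k)}$. This proves the lemma for the function that equals $k-\frac12$ for $k\le K$ and $0$ afterwards. Every admissible $f$ is a nonnegative combination of these functions.
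\end{proof}

On $m$ machines we need one more estimate for each side. Fix $K\ge1$, write $K=qm+r$ with $0\le r<m$, and put
\[
L(k):=\min\{\lceil k/m\rceil,\,K/m\}.
\]

\begin{lemma}\label{lem:twosides}
On identical machines, every feasible schedule has $\Top_K(C')\ge H^*_L$. If $a_j\le\gamma\sigma_j$ for all $j$, and $b\ge0$ is nonincreasing on the positive integers, then the schedule of the rule satisfies
\[
\int_0^\infty(s*b)(n(t))\,dt\le\gamma H^*_b .
\]
\end{lemma}
\begin{proof}
Cut $T_N,T_{N-1},\dots$ into windows of $m$ consecutive terms. Then $\Top_K$ is the sum of the first $q$ windows and the $r$ largest terms of the next one. Those $r$ terms contribute at least a fraction $r/m$ of their window. By Lemma~\ref{lem:threshold}, the window starting at $T_{N-lm}$ has sum at least $\sum_{k>lm}\sigma_{(k)}$. The resulting coefficient of $\sigma_{(k)}$ is $L(k)$.

For the second claim, number the jobs in reverse order of their completion on the $m$ machines. When $n$ jobs are unfinished, they are jobs $1,\dots,n$, and $\min\{m,n\}$ of them are running. Since $b$ is nonincreasing, the sum of $b(j)$ over the running jobs is at least $(s*b)(n)$. Integrating over time bounds the left-hand side by $\sum_jb(j)a_j\le\gamma H^*_b$.
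\end{proof}

\begin{lemma}\label{lem:split}
Let $K\ge m$ and $a_j\le\gamma\sigma_j$ for all $j$. For $k\ge1$, define
\[
f(k):=\frac{\min\{k-\frac12,K\}}{m},
\qquad
b(k):=\begin{cases}\max\{1-f(k),\frac12\},&k\le K,\\0,&k>K.\end{cases}
\]
Then the schedule of the rule on $m$ identical machines satisfies
\[
\Top_K(C)\le H_f+c\,\gamma\,(H^*_L-H^*_f),
\]
where $c=5/4$ if $m$ divides $K$, and $c=3/2$ otherwise. Moreover, $H^*_L\ge H^*_f$.
\end{lemma}
\begin{proof}
The last claim follows from $L\ge f$. Next we check that $(s*f)(n)+(s*b)(n)\ge\min\{n,K\}$.
\begin{itemize}
\item If $n\le m$, this follows from $f(k)+b(k)\ge1$ for $1\le k\le K$.
\item If $m\le n\le K$, then $(s*f)(n)=n-m/2$ and $(s*b)(n)\ge m/2$.
\item If $n>K$, let $h$ be the number of integers among $n-m+1,\dots,n$ that are at most $K$. Then $(s*f)(n)=K-h^2/(2m)$ and $(s*b)(n)\ge h/2\ge h^2/(2m)$.
\end{itemize}
Corollary~\ref{cor:f} and Lemma~\ref{lem:twosides} now give $\Top_K(C)\le H_f+\gamma H^*_b$.

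It remains to prove $H^*_b\le cH^*_{L-f}$. Let $B(p)$ and $Z(p)$ be the sums of the first $p$ values of $b$ and of $L-f$. We show that $B(p)\le cZ(p)$. Both sums are constant from $p=K$ on, so let $p\le K$. For $p\le m/2$ they are equal. In general,
\[
B(p)\le\frac p2+\max_{h\ge0}\Bigl(\frac h2-\frac{h^2}{2m}\Bigr)=\frac p2+\frac m8 .
\]
For $p\le qm$, summing over groups of $m$ terms gives $Z(p)=p/2+v(m-v)/(2m)$, where $v=p\bmod m$. If $m/2<p<m$, it follows that
\[
\frac54Z(p)-B(p)\ge\frac{(m-p)(5p-m)}{8m}\ge0 .
\]
If $m\le p\le qm$, then $B(p)\le5p/8\le\frac54Z(p)$. This settles the case $r=0$.

Finally, let $p=qm+v$ with $1\le v\le r$. Then
\[
Z(p)=\frac{qm}2+\frac{rv-v^2/2}{m}\ge\frac{qm}2+\frac{v^2}{2m}.
\]
Since $q\ge1$,
\[
\frac32Z(p)-B(p)\ge\frac{qm}4-\frac m8+\frac{3v^2}{4m}-\frac v2\ge\frac m8-\frac m{12}>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norms}]
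For $m=1$ we have $L(k)=\min\{k,K\}$ and $\Top_K(C)=H_L$. Lemmas~\ref{lem:star} and~\ref{lem:twosides} give $\Top_K(C)\le\rho\,\Top_K(C')$.

Let $m\ge2$ and $K\ge m$. Lemma~\ref{lem:star} applies to the function $f$ of Lemma~\ref{lem:split}. Hence
\[
\Top_K(C)\le\rho H^*_f+\tfrac32\gamma\,(H^*_L-H^*_f)\le\max\{\rho,\tfrac32\gamma\}\,\Top_K(C'),
\]
and $3/2\le2-1/m$.

If $K<m$, let $b(k)=1$ for $k\le K$ and $b(k)=K/m$ for $k>K$. Then $(s*b)(n)\ge\min\{n,K\}$, so Lemma~\ref{lem:twosides} gives
\[
\Top_K(C)\le\gamma\Bigl(\frac Km\sum_j\sigma_j+\Bigl(1-\frac Km\Bigr)\sum_{k\le K}\sigma_{(k)}\Bigr).
\]
Both $\frac Km\sum_j\sigma_j=H^*_L$ and $\sum_{k\le K}\sigma_{(k)}$ are at most $\Top_K(C')$. The ratio is thus at most $(2-K/m)\gamma$.
\end{proof}

\begin{corollary}
For obligatory tests on $m$ identical machines, 1-SORT is $\max\{\varphi,2-1/m\}$-competitive for all monotone symmetric norms simultaneously. For $m\ge3$, no deterministic algorithm has a smaller simultaneous ratio.
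\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:norms} and~\cite{Buld}. For $m\ge3$ we have $2-1/m>\varphi$. The lower bound is Graham's example for the makespan~\cite{Gra}. Take an integer $P$ and $N=(m-1)(P+1)+1$ jobs with unit tests. The last test to complete reveals processing time $P$, and all others reveal $0$. The algorithm has makespan at least $N/m+P$, while the optimum is $P+1$. The ratio of these values tends to $2-1/m$ as $P\to\infty$.
\end{proof}

\subsection{Randomized Rules}

A \emph{randomized index rule} draws random numbers independently for each job and may use them to choose that job's operations and indices. Testing jobs in a uniformly random order is an example. The partition of Lemma~\ref{lem:partition} would depend on the random choices, so a guarantee in expectation cannot be applied to its parts. Lemma~\ref{lem:split} avoids this difficulty.

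\begin{theorem}\label{thm:random}
Suppose that a randomized index rule always has $a_j=\sigma_j$, as with obligatory tests. If it is $\rho$-competitive for the sum of completion times on one machine, then it is $\max\{\rho,5/4\}$-competitive on any number of identical machines.
\end{theorem}
\begin{proof}
For two copies of job $j$, the work done up to the first completion is always at least $\sigma_j$. By~\eqref{eq:pairs} and independence,
\[
\mathbb E[\ALG_1(U^q)]\ge q^2\Bigl(\mathbb E[\ALG_1(U)]-\frac12\sum_j\sigma_j\Bigr)-O(q).
\]
Letting $q\to\infty$ shows that the expression in parentheses is at most $\rho\,Q^*(U)$.

Choose a multiple $K\ge N$ of $m$, and let $f$ be as in Lemma~\ref{lem:split}. The inequality just proved says that $\mathbb E[H_f]\le\rho H^*_f$. Also $\Top_K(C)=\ALG$ and $H^*_L=\OPT$. Lemma~\ref{lem:split} holds for every outcome of the random choices, so
\[
\mathbb E[\ALG]\le\rho H^*_f+\tfrac54(\OPT-H^*_f)\le\max\{\rho,\tfrac54\}\,\OPT .\qedhere
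\]
\end{proof}

In particular, Buld's randomized rule for uniform obligatory tests~\cite{Buld} is $1.359$-competitive on any number of identical machines.

\section{Related Machines}\label{sec:related}

We now allow arbitrary speeds and consider two families of deterministic rules. For the first, fix $d\ge1$ and let $\mathcal J$ consist of all chains of $d$ obligatory operations with arbitrary nonnegative lengths. A rule on this class is \emph{proportional} if the index of the $h$-th operation of a job is $\beta_h$ times its length, for fixed constants $\beta_1,\dots,\beta_d>0$. The rules 1-SORT and $\beta$-SORT of~\cite{DEL} are proportional with $d=2$.

For the second family, $\mathcal J$ is arbitrary. A rule has \emph{pairwise guarantee} $\rho$ if
\[
D(j,k)\le\rho\min\{\sigma_j,\sigma_k\}
\]
in every instance of two jobs, including two copies of the same job.

\begin{theorem}\label{thm:related}
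Consider the sum of completion times on related machines with arbitrary speeds, with preemption and migration allowed.
\begin{enumerate}
\item[(a)] A proportional rule has the same competitive ratio as on one machine.
\item[(b)] A deterministic index rule with pairwise guarantee $\rho$ is $\rho$-competitive.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:reduction} and Lemma~\ref{lem:converse}, it suffices in both cases to prove $H_\alpha\le\rho H^*_\alpha$, where in part~(a) $\rho$ is the single-machine ratio. We use only that $\alpha$ is nondecreasing and subadditive. Write $A(n):=\alpha(1)+\dots+\alpha(n)$.

\subsection{Proportional Rules}\label{sec:proportional}

\begin{lemma}\label{lem:linear}
Let $n\ge1$ and $\tau=2A(n)/(n(n+1))$. Then $\alpha(n)\le\tau n$. Moreover, $A(p)\ge\tau(1+\dots+p)$ for all $p\le n$, with equality for $p=n$.
\end{lemma}
\begin{proof}
Summing $\alpha(p)\le\alpha(k)+\alpha(p-k)$ over $k=0,\dots,p$ gives $(p+1)\alpha(p)\le2A(p)$. For $p=n$ this is the first claim. The same inequality can be written as $(p-1)A(p)\le(p+1)A(p-1)$. Hence $A(p)/(p(p+1))$ is nonincreasing, which gives the second claim.
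\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:related}(a)]
Write $\beta_o$ for the multiplier of operation $o$. For $\theta>0$, say that $o$ \emph{survives} if its index $\beta_o\ell(o)$ exceeds $\theta$. The \emph{layer} $U_\theta$ is the instance in which each surviving operation has length $\ell_\theta(o)=1/\beta_o$ and all other operations have length $0$. Then $\ell(o)=\int_0^\infty\ell_\theta(o)\,d\theta$. Since $\alpha$ is nondecreasing, $H^*_\alpha$ is the minimum, over all orders of the jobs, of a linear function of the sizes. Thus $\int_0^\infty H^*_\alpha(U_\theta)\,d\theta\le H^*_\alpha$. It therefore suffices to prove, for each $\theta$, that
\begin{equation}\label{eq:layer}
\sum_o\ell_\theta(o)\,\alpha(n_o)\le\rho\,H^*_\alpha(U_\theta),
\end{equation}
where $n_o$ still refers to the original instance.

Let $n$ be the number of jobs with a surviving operation. We may assume $n\ge1$. Let $g_1\le\dots\le g_n$ be the lengths in $U_\theta$ of the last surviving operations of these jobs. Let $y$ be the total length in $U_\theta$ of all other surviving operations.

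A job without a surviving operation has final level below the level of every surviving operation. So $n_o\le n$ for all surviving $o$. The last surviving operation of a job lies in its last block, because all later operations have smaller indices. The values $n_o$ of the $n$ last surviving operations are therefore $1,\dots,n$ in some order. Consequently,
\[
\sum_o\ell_\theta(o)\,\alpha(n_o)\le\alpha(n)\,y+\sum_{k=1}^n\alpha(k)\,g_k
\le\tau\Bigl(ny+\sum_{k=1}^nk\,g_k\Bigr).
\]
The second inequality follows from Lemma~\ref{lem:linear} and summation by parts, since the $g_k$ are nondecreasing.

Now perturb $U_\theta$ by replacing each length $g_k$ with $(1+(n+1-k)\varepsilon)g_k$. On this instance, the single-machine rule completes the jobs of size zero and then executes the operations counted in $y$, all of which have index $1$. It then executes the perturbed operations in the order $k=n,\dots,1$, completing one job with each. As $\varepsilon\to0$, its cost tends to $ny+\sum_kk\,g_k$. This quantity is therefore at most $\rho\,\OPT_1(U_\theta)$. Finally, only $n$ jobs of $U_\theta$ have positive size, so Lemma~\ref{lem:linear} gives $\tau\,\OPT_1(U_\theta)\le H^*_\alpha(U_\theta)$. This proves~\eqref{eq:layer}.
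\end{proof}

\subsection{Pairwise Guarantees}\label{sec:pairwise}

\begin{proof}[Proof of Theorem~\ref{thm:related}(b)]
Relabel the jobs $1,\dots,N$ in reverse order of their completion on one machine. Fix a strict order by size, breaking ties arbitrarily. For $k\le i$, let $r_k(i)$ be the rank of job $k$ among jobs $1,\dots,i$, where the largest job has rank $1$. Put
\[
R_k(i):=\alpha\bigl(r_k(i)\bigr)+\alpha\bigl(i+1-r_k(i)\bigr).
\]
Subadditivity and monotonicity give $R_k(i)\ge\alpha(i)$. When $i$ increases by one, one of the two arguments increases by one and the other is unchanged. Hence the following weights are nonnegative:
\[
w(j,j):=R_j(j)-\alpha(j),
\qquad
w(j,k):=R_k(j)-R_k(j-1)\quad(k<j).
\]
By the pairwise guarantee, it suffices to show that
\begin{equation}\label{eq:certificate}
H_\alpha\le\sum_{k\le j}w(j,k)\,D(j,k)
\qquad\text{and}\qquad
\sum_{k\le j}w(j,k)\min\{\sigma_j,\sigma_k\}=H^*_\alpha .
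\end{equation}

Fix $j$. For $k<j$ and $r=r_k(j)$ we have
\begin{equation}\label{eq:weights}
w(j,k)=\begin{cases}
\alpha(r)-\alpha(r-1),&\text{if $k$ is smaller than $j$},\\
\alpha(j+1-r)-\alpha(j-r),&\text{if $k$ is larger than $j$}.
\end{cases}
\end{equation}
The weights of the smaller jobs telescope to $\alpha(j)-\alpha(r_j(j))$. Those of the larger jobs telescope to $\alpha(j)-\alpha(j+1-r_j(j))$. Adding $w(j,j)$ gives
\begin{equation}\label{eq:row}
\sum_{k=1}^jw(j,k)=\alpha(j).
\end{equation}

To prove the inequality in~\eqref{eq:certificate}, let $o$ be an operation of job $k$ and put $i=n_o$. Its length is counted in $D(k,h)$ for every $h\le k$, and in $D(j,k)$ for every $j$ with $k<j\le i$. If $o$ is in the last block, then $i=k$, and its coefficient is $\alpha(i)$ by~\eqref{eq:row}. Otherwise its length is counted twice in $D(k,k)$, and its coefficient is
\[
\alpha(k)+w(k,k)+\sum_{j=k+1}^iw(j,k)=R_k(i)\ge\alpha(i).
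\]

To prove the equality, let $Z$ be the set of the $p$ largest jobs. Let $j$ be the $e$-th member of $Z$ in order of labels. Among jobs $1,\dots,j$, those outside $Z$ are smaller than $j$ and have ranks $e+1,\dots,j$. By~\eqref{eq:weights}, their weights sum to $\alpha(j)-\alpha(e)$. Together with~\eqref{eq:row} this gives $\sum_{k\in Z,\,k\le j}w(j,k)=\alpha(e)$. The pairs inside $Z$ thus have total weight $A(p)$. With $\sigma_{(N+1)}=0$, we conclude that
\[
\sum_{k\le j}w(j,k)\min\{\sigma_j,\sigma_k\}
=\sum_{p=1}^N\bigl(\sigma_{(p)}-\sigma_{(p+1)}\bigr)A(p)=H^*_\alpha .\qedhere
\]
\end{proof}

We apply this to the rule PCP of Liu, Liu, Wong and Zhang~\cite{LLWZ}. Let $\beta\approx2.31651$ be the positive solution of $\beta=\varphi(1+1/\beta)$. If $u_j<\varphi t_j$, the rule runs job $j$ untested with index $u_j$. Otherwise it tests the job with index $\beta t_j$ and processes it with index $t_j+p_j$.

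\begin{corollary}
On related machines with arbitrary speeds and preemption, 1-SORT has competitive ratio exactly $\varphi$ for obligatory tests, and PCP is $2.3166$-competitive for optional tests.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:related}(a) and~\cite{Buld}. For the second, we verify that the guarantee of~\cite{LLWZ} holds pairwise.

Every job has $a_j\le\varphi\sigma_j$. For an untested job this follows from $u_j<\varphi t_j$. For a tested job it follows from $t_j+p_j\le(1/\varphi+1)u_j=\varphi u_j$. A tested job also has $t_j\le\sigma_j$ and
\[
a_j+t_j\le\min\{2(t_j+p_j),\ (1+2/\varphi)u_j\}\le\sqrt5\,\sigma_j\le\beta\sigma_j .
\]
Let $\lambda_j$ be the largest index of job $j$. It equals $\max\{\beta t_j,a_j\}$ if $j$ is tested and $a_j$ otherwise. In particular, $a_j\le\lambda_j\le\beta\sigma_j$.

By symmetry it suffices to show $D(j,k)\le\beta\sigma_j$. If $j$ completes first, then $k$ has executed at most its test, and only if $\beta t_k\le\lambda_j$. Hence $D(j,k)\le a_j+\lambda_j/\beta$. This is either $(1+1/\beta)a_j$ or, for a tested job, $a_j+t_j$. Both are at most $\beta\sigma_j$.

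If $k$ completes first, then $a_k\le\lambda_k\le\lambda_j$. If $j$ has not started by then, $D(j,k)\le\lambda_j\le\beta\sigma_j$. Otherwise the test of $j$ lies outside its last block, so $\lambda_j=a_j$ and $D(j,k)\le a_j+t_j\le\beta\sigma_j$. Theorem~\ref{thm:related}(b) now applies.
\end{proof}

For an arbitrary deterministic index rule of single-machine ratio $\rho$, a weaker statement follows from Lemma~\ref{lem:star}. That lemma applies to $f(k)=k\max_{k\le i\le N}\alpha(i)/i$. Since $\alpha(i)\le\lceil i/k\rceil\alpha(k)$, we have $\alpha\le f\le2\alpha$. Therefore $\ALG\le H_f\le\rho H^*_f\le2\rho\,\OPT$ on any related machines. There is no loss when $\alpha(k)/k$ is nonincreasing, because then $f=\alpha$.

\section{Conclusion}\label{sec:con}

For unweighted jobs available at time $0$, the competitive ratio of a deterministic index rule for the sum of completion times does not depend on the number of identical machines. Any future improvement by such a rule on one machine therefore holds on $m$ identical machines as well. With obligatory tests, the same single-machine guarantee also controls all monotone symmetric norms, up to the unavoidable bound $2-1/m$.

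We leave three questions open. First, is lifting to related machines lossless for every deterministic index rule? By Theorem~\ref{thm:reduction}, it would suffice to extend Lemma~\ref{lem:star} to the functions defined by~\eqref{eq:alpha}. Second, can Theorem~\ref{thm:random} be extended to optional tests, or to ratios below $5/4$? Third, our parallel schedules rely on the fact that the index of an operation never depends on the outcome of another job's test. We do not know whether there is a general lifting theorem for algorithms without this property.

\end{document}
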